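\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\E{\mathbb{E}}
\newcommand\view{\mathcal{V}}
\newcommand\encode{\psi_{\operatorname{in}}}
\newcommand\decode{\psi_{\operatorname{out}}}

\title{$L$-layer causal transformers fail to solve\\ the $2^{L-1}$-hop induction heads task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A multiparty communication argument shows, unconditionally and for every fixed $k$, that a causal transformer needs polynomial size to solve the $k$-hop induction heads task unless it has the $\lfloor \log_2 k\rfloor+2$ layers used by pointer doubling.
  The bound holds on average, and it extends to chain of thought: with $r\le k$ decoding steps, the exact threshold is $\lfloor\log_2(k/r)\rfloor+2$ layers.
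\end{abstract}

\section{Introduction}

Induction heads are the circuits with which a transformer continues a pattern that appeared earlier in its context~\citep{elhage2021,olsson2022}.
\citet{sanford2024parallel} introduced the iterated form of this operation as a test of multi-step reasoning, and named it the $k$-hop induction heads task.
\begin{itemize}
  \item The input is a sequence $(\sigma_1,\dotsc,\sigma_n)$ over a finite alphabet $\Sigma$.
    One \emph{hop} moves from position $i$ to position $\pi(i) := 1+\max\{i'<i : \sigma_{i'}=\sigma_i\}$, or to $\pi(i):=0$ if there is no such $i'$.
    We set $\pi(0):=0$ and $\sigma_0:=\bot$.
  \item The output is $\sigma_{\pi^k(n)}$, the token reached by $k$ hops from the last position.
    (The original task asks for $\sigma_{\pi^k(i)}$ at every $i$. Asking for less only strengthens a lower bound.)
\end{itemize}

Measure the \emph{size} of a transformer by $hmp$, where $h$ is the number of heads per layer, $m$ is the embedding dimension, and $p$ is the precision.
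For $k=1$, two layers of size $O(\log n)$ suffice when $|\Sigma|\le n$~\citep{bietti2023,sanford2024parallel}, and \citet{sanford2024one} proved that one layer needs size $\Omega(n)$.
For general $k$, \citet{sanford2024parallel} gave a pointer doubling construction with $\lfloor\log_2k\rfloor+2$ causally masked layers.
Their $\Omega(\log k)$ lower bound on the depth assumes the 1-vs-2 cycle conjecture.
To our knowledge, the unconditional lower bounds for $k$-hop and for plain function composition either concern a single layer~\citep{peng2024,kozachinskiy2024,rajaraman2026} or restrict the attention mechanism, for example to patterns that ignore the query~\citep{yao2025} or to frozen keys and values~\citep{xie2026}.

For unrestricted causal attention, the closest result is that of \citet{chen2025}.
They proved that $L$ layers need size $n^{2^{-4L}}$ for a specially designed composition task, which $L+1$ layers solve with polylogarithmic size.
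The steps of their task take extra arguments from the end of the input, and this prevents pointer doubling.
Their theorem therefore leaves open whether pointer doubling is optimal where it does apply.

We show that it is optimal, to the exact number of layers.
For fixed $L$ and $k\ge 2^{L-1}$, an $L$-layer causal transformer that solves $k$-hop must have
\begin{equation*}
  hmp = \Omega\bigl(n^{1/(3\cdot 2^{L-1}-2)}\bigr),
\end{equation*}
even if it only has to beat a coin toss by a constant on an explicit input distribution.
The case $L=k=1$ is the theorem of \citet{sanford2024one}, with the same three symbols and the same $\Omega(n)$ bound.
The next cases say that two layers need size $\Omega(n^{1/4})$ for $2$-hop and that three layers need size $\Omega(n^{1/10})$ for $4$-hop.
One more layer brings the size down to $O(\log^2 n)$ in each case.
So the exponent in the separation between $L$ and $L+1$ layers improves from $2^{-4L}$ to more than $2^{-L-1}$.

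The result also covers chain of thought, for which \citet{peng2024} and \citet{sanford2024parallel} proved one-layer lower bounds.
Suppose the transformer generates $r$ tokens, the last of which is its answer.
For all fixed $L\ge2$, $r$, and $k$, size $O(\log^2n)$ suffices if $k<r2^{L-1}$, and size $n^{\Omega(1)}$ is necessary otherwise.
On this task, then, one extra layer is worth exactly as much as doubling the number of decoding steps.

The proof turns a transformer into a one-way ``number-on-the-forehead'' protocol for pointer jumping in a tree.
That problem was analyzed by \citet{viola2009}, and \citet{eitan2026} use their bound for function composition in a study of hybrid sequence models.
We cannot apply it as a black box, because our protocols send far more bits than it rules out.
However, the long messages in our protocols do not depend on the pointers near the root.
We adapt the argument of Viola and Wigderson, which guesses a message and reuses it on many copies of the input, so that such messages are charged less.
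From \citet{chen2025} we take the ideas of arranging the input in blocks of rapidly shrinking length and of exploiting the fact that a token never learns what later tokens asked of it.
The new ingredients are the schedule that simulates $L$ layers with $2^L-1$ players and the refined accounting of message lengths.

The result has limits.
For $L\ge2$ the proof needs the causal mask; \citet{chen2025} show that polynomial lower bounds for unmasked transformers of every constant depth would imply new circuit lower bounds.
The alphabet grows with $n$ when $k\ge2$, which is unavoidable already for $L=k=2$ (Appendix~\ref{sec:construction}).
We can let $k$ grow as fast as $(\log n)^{0.49}$, but we do not determine the depth when $k$ is polynomial in $n$.
We do not claim that the exponents are optimal.

\section{Transformer model}

We use the multi-layer, causally masked version of the model of \citet{sanford2024one}.
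A \emph{self-attention head} with embedding dimension $m$ consists of arbitrary functions $Q,K,V\colon\N\times\R^m\to\R^m$, whose first argument is the position.
Given states $X_1,X_2,\dotsc\in\R^m$, its output at position $i$ is
\begin{equation*}
  Y_i = \frac{\sum_{i'\le i} w_{i'}\, V(i',X_{i'})}{\sum_{i'\le i} w_{i'}}
  \qquad\text{where}\qquad
  w_{i'} = \exp\bigl(\langle Q(i,X_i),K(i',X_{i'})\rangle\bigr).
\end{equation*}
An \emph{$L$-layer transformer} has $h$ heads in each layer and a finite vocabulary $\Gamma\supseteq\Sigma\cup\{\bot\}$.
It computes the states
\begin{equation*}
  X_i^0=\encode(i,\sigma_i),
  \qquad
  X_i^\ell=\phi_\ell\bigl(i,X_i^{\ell-1},Y_i^{\ell,1},\dotsc,Y_i^{\ell,h}\bigr)
  \quad (1\le\ell\le L),
\end{equation*}
where $Y_i^{\ell,1},\dotsc,Y_i^{\ell,h}$ are the outputs of the heads of layer $\ell$ on $X_1^{\ell-1},\dotsc,X_i^{\ell-1}$.
The maps $\encode$ and $\phi_\ell$ into $\R^m$ are arbitrary, so they cover residual connections, normalization, and feed-forward networks of any size.

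With \emph{$r$ decoding steps}, the transformer appends the token $\sigma_{i+1}=\decode(i,X_i^L)\in\Gamma$ for $i=n,\dotsc,n+r-1$ in turn, where $\decode$ is arbitrary.
Its answer is $\sigma_{n+r}$.
Thus $r=1$ means that there is no chain of thought.
When $L=r=1$, the mask has no effect on the answer, so our bound also applies to unmasked one-layer transformers.

A transformer has \emph{precision $p\ge1$} if every coordinate produced by $Q$, $K$, $V$, $\encode$, and $\phi_\ell$ is a multiple of $2^{-p}$ in $[-2^p,2^p]$, and every coordinate of every head output is rounded up or down to a multiple of $2^{-p}$ before it is used.
As in \citet{sanford2024one}, the result must not depend on the rounding: the transformer is \emph{correct} on an input if it gives the right answer for all choices of rounding directions.

The only property of attention that the lower bound needs is the following form of the splitting step of \citet{sanford2024one}.
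It is proved in Appendix~\ref{sec:precision}.
We write $[i]:=\{1,\dotsc,i\}$.

\begin{lemma}
  \label{lem:summary}
  Fix a head, a position $i$, and a nonempty set $J\subseteq[i-1]$.
  There is a \emph{summary} of $14mp$ bits, determined by $X_i$ and $(X_{i'})_{i'\in J}$, such that a valid rounding of $Y_i$ can be computed from the summary and $(X_{i'})_{i'\in[i]\setminus J}$.
\end{lemma}

Another common convention quantizes the weights $w_{i'}$ and keeps partial sums exactly, in $O(p)$ bits per coordinate~\citep[e.g.,][]{xie2026}.
The partial sums over $J$ then serve as the summary, and our lower bound holds up to a constant factor.

\section{Size of $L$-layer transformers for the $k$-hop induction heads task}

\begin{theorem}
  \label{thm:lower}
  Let $L,r\ge1$ and $q:=r2^{L-1}$, and suppose that $k\ge q$ and $n\ge3k$.
  There are an alphabet $\Sigma$ with at most $n$ symbols (three if $k=1$) and a distribution on $\Sigma^n$, under which the $k$-hop output is a uniform bit, with the following property.
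  For every $\epsilon\in(0,1/2]$, every $L$-layer transformer that is correct with probability at least $1/2+\epsilon$ using $r$ decoding steps satisfies
  \begin{equation*}
    hmp \ge \Bigl(\frac{\epsilon}{20q}\Bigr)^{2q+1}\Bigl(\frac nk\Bigr)^{1/(3q-2)} .
  \end{equation*}
\end{theorem}

The condition $k\ge q$ is sharp for all $L\ge2$ and all $r$.
The next theorem is a variant of the construction of \citet{sanford2024parallel}, extended to chain of thought, and is proved in Appendix~\ref{sec:construction}.

\begin{theorem}
  \label{thm:upper}
  If $L\ge2$, $r\le n$, $|\Sigma|\le n$, and $k<r2^{L-1}$, then some $L$-layer transformer with $h=O(\log n)$, $m=O(1)$, and $p=O(\log n)$ solves $k$-hop on all of $\Sigma^n$ using $r$ decoding steps.
\end{theorem}

In particular, let $1\le r\le k\le(\log n)^{0.49}$.
With $\lfloor\log_2(k/r)\rfloor+2$ layers, size $O(\log^2n)$ suffices.
With fewer layers we have $q\le k$, and Theorem~\ref{thm:lower} with $\epsilon=1/2$ gives $hmp\ge(40k)^{-2k-1}(n/k)^{1/(3k)}$.
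For large $n$, this is at least $n^{1/(4k)}\ge2^{\sqrt{\log n}}$.

\subsection{The communication problem}

Fix positive integers $b_1,\dotsc,b_D$.
Consider the tree with levels $N_0=\{v_0\},N_1,\dotsc,N_D$ in which every node of $N_{j-1}$ has $b_j$ children.
For $j\in[D]$, the map $F_j\colon N_{j-1}\to N_j$ sends each node to one of its children, and $g\colon N_D\to\{0,1\}$ labels the leaves.
All values of all these maps are uniform and independent.
The goal is to find $g(v_D)$, where $v_j:=F_j(v_{j-1})$.
For $D=1$, this is the INDEX problem.
We write $F_{>j}:=(F_{j+1},\dotsc,F_D,g)$.

In a \emph{graded protocol}, players $1,\dotsc,D$ speak once each, in this order.
Player $j$ writes bit strings $M_{0,j},\dotsc,M_{j-1,j}$ of fixed lengths $|M_{a,j}|\ge0$, and we call $a$ the \emph{grade} of $M_{a,j}$.
Define the \emph{view}
\begin{equation*}
  \view(a,t) := \bigl( (F_j)_{a<j\le t},\ (M_{a',j})_{a\le a'<j\le t} \bigr) .
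\end{equation*}
We require that $M_{a,j}$ be a function of $\view(a,j-1)$ and $F_{>j}$.
At the end, a referee outputs a bit that is a function of $\view(0,D)$.
So player $j$ never sees $F_j$, and when writing at grade $a$, the player also ignores $F_1,\dotsc,F_a$ and all messages of lower grade.
We extend all these functions arbitrarily to arguments that never occur when the protocol is followed.

\begin{lemma}
  \label{lem:protocol}
  Suppose a graded protocol outputs $g(v_D)$ with probability at least $1/2+\epsilon$.
  Let $s_1,\dotsc,s_D$ be any positive integers, and let $S_a:=s_1\dotsm s_a$, with $S_0:=1$.
  Then
  \begin{equation*}
    2\epsilon \le \sqrt{2\kappa} + 2\sum_{j=1}^D\frac{s_j}{b_j}
    \qquad\text{where}\qquad
    \kappa := \sum_{0\le a<j\le D}\frac{|M_{a,j}|}{S_a s_j} .
  \end{equation*}
\end{lemma}

\begin{proof}
  We remove the players one at a time.
  Removing player $t$ replaces each run of the protocol by $s_t$ runs that share that player's messages.
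  For $0\le t\le D$, a \emph{configuration $\omega$ of stage $t$} consists of:
  \begin{itemize}
    \item for each $j\le t$, a list $f_j^1,\dotsc,f_j^{s_j}$ of possible values of $F_j$;
    \item for each $a<j\le t$, a table $\mu_{a,j}\colon[s_{a+1}]\times\dotsb\times[s_{j-1}]\to\{0,1\}^{|M_{a,j}|}$;
    \item a set $W\subseteq[s_1]\times\dotsb\times[s_t]$ such that the nodes $v(u):=f_t^{u_t}(\dotsm f_1^{u_1}(v_0)\dotsm)$, for $u\in W$, are distinct.
  \end{itemize}
  An empty Cartesian product has one element.
  Given $\omega$ and $F_{>t}$, each $u\in W$ defines a \emph{run}.
  In this run we set $F_j:=f_j^{u_j}$ and $M_{a,j}:=\mu_{a,j}(u_{a+1},\dotsc,u_{j-1})$ for $a<j\le t$, whether or not the first $t$ players would have written these strings.
  The other players and the referee then follow the protocol.
  Let $G(\omega,F_{>t})$ be the number of runs with the correct output minus the number with the wrong output.
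  Fix $\lambda\in(0,1]$ and define
  \begin{equation*}
    \Phi_t := \frac1{S_t}\max_{\omega\text{ of stage }t}\ \ln\E_{F_{>t}}\, e^{\lambda G(\omega,F_{>t})} .
  \end{equation*}

  At stage $0$, the configuration with a single run is the protocol itself, so Jensen's inequality gives $\Phi_0\ge2\epsilon\lambda$.
  At stage $D$, the configuration fixes the output of every run, while the correct outputs $g(v(u))$ are independent uniform bits.
  Hence $\Phi_D\le\ln\cosh\lambda\le\lambda^2/2$.
  We claim that for every $t\in[D]$,
  \begin{equation}
    \label{eq:step}
    \Phi_{t-1} \le \Phi_t + \sum_{a<t}\frac{|M_{a,t}|}{S_as_t} + \frac{2\lambda s_t}{b_t} .
  \end{equation}

  Let $\omega$, with set $W$, attain the maximum at stage $t-1$.
  Let $f=(f^1,\dotsc,f^{s_t})$ consist of independent copies of $F_t$, also independent of $F_{>t}$.
  By Jensen's inequality,
  \begin{equation}
    \label{eq:copies}
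    e^{S_t\Phi_{t-1}}
    = \Bigl(\E_{F_{>t}}\E_{F_t}\, e^{\lambda G(\omega,(F_t,F_{>t}))}\Bigr)^{s_t}
    \le \E_f\,\E_{F_{>t}}\exp\Bigl(\lambda\sum_{x=1}^{s_t}G\bigl(\omega,(f^x,F_{>t})\bigr)\Bigr) .
  \end{equation}
  In run $u$ of $\omega$, the view $\view(a,t-1)$ depends only on $(u_{a+1},\dotsc,u_{t-1})$.
  So the message $M_{a,t}$ depends only on these indices and on $F_{>t}$.
  The messages of player $t$ in all runs are therefore given by a family of tables $\mu^*(F_{>t})=(\mu_{a,t})_{a<t}$ that does not depend on $F_t$.
  Such a family is described by
  \begin{equation*}
    C := \sum_{a<t}|M_{a,t}|\,\frac{S_{t-1}}{S_a}
  \end{equation*}
  bits.

  Call $(u,x)\in W\times[s_t]$ a \emph{repeat} if $f^x(v(u))=f^{x'}(v(u))$ for some $x'<x$.
  Let $R_f$ be the number of repeats, and let $W_f$ be the set of all other pairs.
  Distinct nodes have disjoint sets of children, so the nodes $f^x(v(u))$ for $(u,x)\in W_f$ are distinct.
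  Thus, for any family $\mu$ of tables for player $t$, adding $f$ and $\mu$ to $\omega$ and replacing $W$ by $W_f$ gives a configuration $\omega[f,\mu]$ of stage $t$.
  When $\mu=\mu^*(F_{>t})$, its run $(u,x)$ coincides with run $u$ of $\omega$ on $(f^x,F_{>t})$.
  Each repeat contributes at most $1$ to the sum in~\eqref{eq:copies}, so
  \begin{equation*}
    \exp\Bigl(\lambda\sum_{x=1}^{s_t}G\bigl(\omega,(f^x,F_{>t})\bigr)\Bigr)
    \le e^{\lambda R_f}\sum_\mu e^{\lambda G(\omega[f,\mu],F_{>t})} ,
  \end{equation*}
  where $\mu$ ranges over all $2^C$ families.
  For fixed $f$ and $\mu$, the configuration $\omega[f,\mu]$ does not depend on $F_{>t}$.
  Taking expectations and using~\eqref{eq:copies} therefore gives
  \begin{equation*}
    e^{S_t\Phi_{t-1}} \le 2^C\, e^{S_t\Phi_t}\,\E_f\, e^{\lambda R_f} .
  \end{equation*}
  There are at most $S_t$ values $f^x(v(u))$, and they are independent.
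  Reveal them one at a time in order of increasing $x$.
  Each is a repeat with conditional probability at most $s_t/b_t$, so
  \begin{equation*}
    \E_f\, e^{\lambda R_f}
    \le \Bigl(1+(e^\lambda-1)\frac{s_t}{b_t}\Bigr)^{S_t}
    \le \exp\Bigl(\frac{2\lambda S_ts_t}{b_t}\Bigr) .
  \end{equation*}
  Taking logarithms and dividing by $S_t$ proves~\eqref{eq:step}.

  Summing~\eqref{eq:step} over $t$ and dividing by $\lambda$ gives $2\epsilon\le\lambda/2+\kappa/\lambda+2\sum_js_j/b_j$.
  If $0<\kappa\le1/2$, take $\lambda=\sqrt{2\kappa}$.
  If $\kappa=0$, let $\lambda\to0$.
  If $\kappa>1/2$, the lemma is trivial.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Let
  \begin{equation*}
    D := 2q-1 = r2^L-1,
    \qquad
    b := \bigl\lfloor (n/(3k))^{1/(3q-2)} \bigr\rfloor \ge 1 .
  \end{equation*}
  For $j\in[D]$, take $b_j:=b$ if $j$ is odd and $b_j:=b^2$ if $j$ is even.
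  Then $|N_D|=b^{3q-2}$.

  \medskip\noindent\emph{Step 1: the input.}
  Extend the tree to depth $2k-1$ by hanging a path from each leaf.
  For $D<j\le2k-1$, let $F_j$ send each node of $N_{j-1}$ to its only child.
  For $v\in N_{2k-1}$, let $F_{2k}(v)\in\{0,1\}$ be the value of $g$ at the node of $N_D$ on the path from the root to $v$.
  These additional maps are all determined by $g$.

  The alphabet is $\Sigma:=\{0,1\}\cup N_0\cup N_2\cup\dotsb\cup N_{2k-2}$, a disjoint union.
  For $\beta\in[k]$, \emph{block $\beta$} lists the pair of tokens $(e_v,F_{2\beta}(v))$ for every $v\in N_{2\beta-1}$, in a fixed order.
  Here, if $w$ is the parent of $v$,
  \begin{equation*}
    e_v :=
    \begin{cases}
      w & \text{if $F_{2\beta-1}(w)=v$}, \\
      0 & \text{otherwise}.
    \end{cases}
  \end{equation*}
  We call the first position of a pair its \emph{marker} and the second its \emph{entry}.
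  The input is
  \begin{equation*}
    \sigma := (0,\dotsc,0,\ \text{block $k$},\ \text{block $k-1$},\ \dotsc,\ \text{block $1$},\ v_0) ,
  \end{equation*}
  with enough leading zeros to make its length $n$.
  This is possible because $2kb^{3q-2}+1\le n$.
  Likewise $|\Sigma|\le kb^{3q-2}+2\le n$.
  For $k=1$, this is the three-symbol input of \citet{sanford2024one}.

  A symbol $w\in N_{2\beta-2}$ occurs exactly once in block $\beta$, at the marker of $F_{2\beta-1}(w)$.
  It occurs at most once elsewhere: at an entry of block $\beta-1$ or, if $\beta=1$, at position $n$.
  By induction on $\beta$, it follows that $\pi^\beta(n)$ is the entry of $v_{2\beta-1}$.
  Hence the $k$-hop output is the uniform bit $g(v_D)$.

  \medskip\noindent\emph{Step 2: the schedule.}
  Regard the leading zeros as block $k+1$.
  Give each position $i\le n+r-1$ a \emph{date} $d(i)$ and a \emph{grade} $a(i)$:
  \begin{equation*}
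    \bigl(d(i),a(i)\bigr) :=
    \begin{cases}
      (2\beta,\ 2\beta-2) & \text{if $i$ is in block $\beta$}, \\
      ((i-n)2^L,\ 0) & \text{if $i\ge n$}.
    \end{cases}
  \end{equation*}
  All dates are even, and $a(i')\ge a(i)$ whenever $i'\le i$.
  For $0\le\ell\le L$, let
  \begin{equation*}
    T(i,\ell) := d(i)+2^\ell-1 ,
  \end{equation*}
  and call $(i,\ell)$ \emph{active} if $T(i,\ell)\le D$.
  We will arrange for $X_i^\ell$ to be known by the time $T(i,\ell)$ players have spoken.
  The \emph{speaker} of an active pair $(i,\ell)$ with $\ell\ge1$ is player
  \begin{equation*}
    j := d(i)+2^{\ell-1} = T(i,\ell-1)+1 \in [D] .
  \end{equation*}
  This number is odd if $\ell=1$ and even if $\ell\ge2$.

  For each $j\in[D]$, define a set $J_j$ of input positions as follows.
  If $j=2\beta$, it consists of all positions to the left of block $\beta$.
  If $j=2\beta-1$, it consists of those positions together with the entries of block $\beta$.
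  In both cases $J_j$ is nonempty, its tokens are determined by $F_{>j}$, and $J_j\subseteq[i-1]$ whenever $j>d(i)$.

  We now fix the rounding directions.
  At an active pair $(i,\ell)$ with speaker $j$, round each head's output as in Lemma~\ref{lem:summary} with $J=J_j$.
  Everywhere else, round down.
  From here on, $X_i^\ell$ denotes the state under this rule.
  The rule at $(i,\ell)$ reads only $X_1^{\ell-1},\dotsc,X_i^{\ell-1}$, so $X_i^\ell$ is a function of $\sigma_1,\dotsc,\sigma_i$.
  By hypothesis, the resulting answer equals $g(v_D)$ with probability at least $1/2+\epsilon$.

  \medskip\noindent\emph{Step 3: the messages.}
  The \emph{report} of an active pair $(i,\ell)$ with speaker $j$ consists of the summaries for position $i$ and set $J_j$, one for each head of layer $\ell$.
  It has $B:=14hmp$ bits.

  The report is determined by $X_i^{\ell-1}$ and $F_{>j}$, because $F_{>j}$ determines $X_{i'}^{\ell-1}$ for all $i'\in J_j$.
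  For $\ell=1$, this is because $X_{i'}^0$ depends only on the token at $i'$.
  For $\ell\ge2$, it is because $j$ is even, so that $J_j$ is a prefix of the input.

  The reports are placed in messages as follows, and the messages contain nothing else.
  \begin{enumerate}
    \item[(i)] If $\ell\ge2$ or $i\ge n$, the report goes in $M_{a(i),j}$.
    \item[(ii)] If $\ell=1$ and $i$ is in block $\beta$, then $j=2\beta+1$, and we use $M_{2\beta-1,j}$.
      If $i$ is an entry, we include its report.
      If $i$ is a marker, we include two reports, one for each of the two tokens that position $i$ can hold.
  \end{enumerate}

  We claim that
  \begin{equation}
    \label{eq:known}
    \text{$X_i^\ell$ is determined by $\view\bigl(a(i),T(i,\ell)\bigr)$ for every active pair $(i,\ell)$.}
  \end{equation}
  The proof is by induction on $(i,\ell)$ in lexicographic order.
  We use throughout that $\view(a,t)$ contains $\view(a',t')$ when $a\le a'$ and $t'\le t$.

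  Suppose first that $\ell=0$.
  If $i$ is in block $\beta$, its token is determined by $F_{2\beta-1}$ and $F_{2\beta}$, and both belong to $\view(2\beta-2,2\beta)$.
  If $i=n$, its token is constant.
  If $i>n$, its token is determined by $X_{i-1}^L$, and the induction hypothesis applies because $T(i-1,L)=d(i)-1$.

  Now suppose that $\ell\ge1$.
  Let $j$ be the speaker, and let $\view:=\view(a(i),T(i,\ell))$.
  By induction, $\view$ determines $X_i^{\ell-1}$.
  It also determines the report: it contains the relevant message, and in case~(ii) it determines the token at $i$, which selects the right report.
  By Lemma~\ref{lem:summary}, it remains to show that $\view$ determines $X_{i'}^{\ell-1}$ for all $i'\in[i]\setminus J_j$.
  \begin{itemize}
    \item If $\ell=1$, write $j=d(i)+1=2\beta'-1$.
      Each such $i'$ either is a marker of block $\beta'$ or has $d(i')\le d(i)$.
      In the first case its token is determined by $F_j$, which belongs to $\view$.
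      In the second case the induction hypothesis applies to $(i',0)$.
    \item If $\ell\ge2$, each such $i'$ has $d(i')\le j$.
      Hence
      \begin{equation*}
        T(i',\ell-1) \le j+2^{\ell-1}-1 = T(i,\ell) ,
      \end{equation*}
      and the induction hypothesis applies to $(i',\ell-1)$.
  \end{itemize}
  This proves~\eqref{eq:known}.

  We can now check that the messages form a graded protocol.
  In case~(i), the report is determined by $F_{>j}$ and $X_i^{\ell-1}$, and the latter is determined by $\view(a(i),j-1)$ by~\eqref{eq:known}.
  In case~(ii), the included reports are determined by $F_{>j}$ and $F_{2\beta}$, and the latter belongs to $\view(2\beta-1,j-1)$.
  Finally, $T(n+r-1,L)=D$, so the referee can compute the transformer's answer from $\view(0,D)$.
  The referee outputs this answer if it is a bit, and outputs $0$ otherwise.

  \medskip\noindent\emph{Step 4: the cost.}
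  We bound the sum of $|M_{a,j}|/(|N_a|\,b_j)$ over all messages.
  The positions $i\ge n$ have $rL$ reports, and each contributes at most $B/b$.
  Only the blocks $\beta\le q-1$ contain active pairs.
  In layer $1$, such a block has at most $3|N_{2\beta-1}|$ reports, all of grade $2\beta-1$, and they contribute at most $3B/b$ in total.
  In each later layer it has at most $2|N_{2\beta-1}|=2b|N_{2\beta-2}|$ reports, all of grade $2\beta-2$.
  Their speaker is even, so $b_j=b^2$, and they contribute at most $2B/b$ in total.
  Since $r\le q$ and $L\le q$,
  \begin{equation}
    \label{eq:cost}
    \sum_{0\le a<j\le D}\frac{|M_{a,j}|}{|N_a|\,b_j}
    \le \bigl(rL+3(q-1)L\bigr)\frac Bb
    \le \frac{4q^2B}{b} .
  \end{equation}

  The choice of $b$ gives $(n/k)^{1/(3q-2)}\le3(b+1)\le6b$.
  If $b<4q/\epsilon$, the claimed bound is less than $1$ and there is nothing to prove.
  Otherwise, let $\theta:=\lfloor\epsilon b/(4q)\rfloor/b$, so that $\epsilon/(8q)\le\theta\le\epsilon/(4q)$.
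  Apply Lemma~\ref{lem:protocol} with the positive integers $s_j:=\theta b_j$.
  Since $2\sum_js_j/b_j=2D\theta\le\epsilon$, the lemma gives $\kappa\ge\epsilon^2/2$.
  On the other hand, $S_as_j=\theta^{a+1}|N_a|\,b_j\ge\theta^D|N_a|\,b_j$, so~\eqref{eq:cost} gives $\kappa\le4q^2B/(\theta^Db)$.
  Combining the two bounds with $B=14hmp$,
  \begin{equation*}
    hmp
    \ge \frac{\epsilon^2\theta^Db}{112q^2}
    \ge \frac{\epsilon^2}{672q^2}\Bigl(\frac{\epsilon}{8q}\Bigr)^{2q-1}\Bigl(\frac nk\Bigr)^{1/(3q-2)}
    \ge \Bigl(\frac{\epsilon}{20q}\Bigr)^{2q+1}\Bigl(\frac nk\Bigr)^{1/(3q-2)} .
    \qedhere
  \end{equation*}
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bietti et~al.(2023)]{bietti2023}
Alberto Bietti, Vivien Cabannes, Diane Bouchacourt, Herv\'e J\'egou, and L\'eon Bottou.
\newblock Birth of a transformer: A memory viewpoint.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2023.

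\bibitem[Chen et~al.(2025)]{chen2025}
Lijie Chen, Binghui Peng, and Hongxun Wu.
\newblock Theoretical limitations of multi-layer Transformer.
\newblock In \emph{IEEE Symposium on Foundations of Computer Science}, 2025. arXiv:2412.02975.

\bibitem[Eitan et~al.(2026)]{eitan2026}
Yam Eitan, Gilad Yehudai, and Haggai Maron.
\newblock Improving the expressive power of hybrid sequence models via multi-hop retrieval.
\newblock arXiv:2610.25250, 2026.

\bibitem[Elhage et~al.(2021)]{elhage2021}
Nelson Elhage, Neel Nanda, Catherine Olsson, et~al.
\newblock A mathematical framework for transformer circuits.
\newblock \emph{Transformer Circuits Thread}, 2021.

\bibitem[Kozachinskiy(2024)]{kozachinskiy2024}
Alexander Kozachinskiy.
\newblock Lower bounds on transformers with infinite precision.
\newblock arXiv:2412.20195, 2024.

\bibitem[Olsson et~al.(2022)]{olsson2022}
Catherine Olsson, Nelson Elhage, Neel Nanda, et~al.
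\newblock In-context learning and induction heads.
\newblock arXiv:2209.11895, 2022.

\bibitem[Peng et~al.(2024)]{peng2024}
Binghui Peng, Srini Narayanan, and Christos Papadimitriou.
\newblock On limitations of the Transformer architecture.
\newblock arXiv:2402.08164, 2024.

\bibitem[Rajaraman et~al.(2026)]{rajaraman2026}
Rajmohan Rajaraman, Ravi Sundaram, and Amanuel Tesfaye.
\newblock The head complexity of Boolean functions in single-layer attention.
\newblock arXiv:2609.04046, 2026.

\bibitem[Sanford et~al.(2024a)]{sanford2024parallel}
Clayton Sanford, Daniel Hsu, and Matus Telgarsky.
\newblock Transformers, parallel computation, and logarithmic depth.
\newblock In \emph{International Conference on Machine Learning}, 2024a. arXiv:2402.09268.

\bibitem[Sanford et~al.(2024b)]{sanford2024one}
Clayton Sanford, Daniel Hsu, and Matus Telgarsky.
\newblock One-layer transformers fail to solve the induction heads task.
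\newblock arXiv:2408.14332, 2024b.

\bibitem[Viola and Wigderson(2009)]{viola2009}
Emanuele Viola and Avi Wigderson.
\newblock One-way multiparty communication lower bound for pointer jumping with applications.
\newblock \emph{Combinatorica}, 29(6):719--743, 2009.

\bibitem[Xie et~al.(2026)]{xie2026}
Qizhuo Xie, Fang Niu, Jiaxuan He, Hui Qiu, Qi Zheng, Xiangyu Wu, Bin Chong, and Tieke He.
\newblock Expressivity gains and frozen-KV bottlenecks in looped Transformers.
\newblock arXiv:2612.12433, 2026.

\bibitem[Yao et~al.(2025)]{yao2025}
Yuekun Yao, Yupei Du, Dawei Zhu, Michael Hahn, and Alexander Koller.
\newblock Language models can learn implicit multi-hop reasoning, but only if they have lots of training data.
\newblock arXiv:2505.17923, 2025.

\end{thebibliography}

\appendix

\section{Precision details}
\label{sec:precision}

\begin{proof}[Proof of Lemma~\ref{lem:summary}]
  Define
  \begin{equation*}
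    Z := \sum_{i'\in J}w_{i'},
    \qquad
    \rho := \frac1Z\sum_{i'\in J}w_{i'}V(i',X_{i'}),
    \qquad
    \zeta := \ln\frac{Z}{|J|} .
  \end{equation*}
  Define $Z'$ and $\rho'$ in the same way for the set $[i]\setminus J$.
  This set contains $i$, so $Z'$ and $\rho'$ are determined by $(X_{i'})_{i'\in[i]\setminus J}$.
  The bounds on $Q$, $K$, and $V$ give $\|\rho\|_\infty\le2^p$, $\|\rho'\|_\infty\le2^p$, and $|\zeta|\le m4^p$.

  The summary is the pair $(\hat\rho,\hat\zeta)$ obtained by rounding each coordinate of $(\rho,\zeta)$ to the nearest multiple of $2^{-2p-1}$.
  It fits in
  \begin{equation*}
    m(3p+3)+\bigl(4p+3+\lceil\log_2m\rceil\bigr) \le 14mp
  \end{equation*}
  bits.

  The function $\gamma(z):=|J|e^z/(|J|e^z+Z')$ takes values in $(0,1)$ and has derivative $\gamma(1-\gamma)\le1/4$.
  The exact output is $Y_i=\rho'+\gamma(\zeta)(\rho-\rho')$.
  From the summary, $Z'$, and $\rho'$, we can compute $\hat Y:=\rho'+\gamma(\hat\zeta)(\hat\rho-\rho')$, which satisfies
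  \begin{equation*}
    \|\hat Y-Y_i\|_\infty
    \le \|\hat\rho-\rho\|_\infty+\frac{|\hat\zeta-\zeta|}{4}\,\|\rho-\rho'\|_\infty
    \le 2^{-2p-2}\bigl(1+2^{p-1}\bigr)
    \le 2^{-p-2} .
  \end{equation*}
  Round each coordinate of $\hat Y$ to the nearest multiple of $2^{-p}$.
  The result differs from $Y_i$ by less than $2^{-p}$ in each coordinate, so it is a valid rounding of $Y_i$.
\end{proof}

\section{Construction details}
\label{sec:construction}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  The vocabulary consists of $\Sigma\cup\{\bot\}$ and one \emph{address token} for each $z\in\{0,\dotsc,n\}$.
  All positions are less than $2n$.
  We encode tokens, and pairs of bounded integers, as integers of magnitude $n^{O(1)}$.
  Each state consists of $O(1)$ such integers and always retains the token at its position.

  \medskip\noindent\emph{Lookups.}
  Suppose each position $i'$ offers an integer \emph{tag} $t_{i'}$ and a value vector of $O(1)$ integers that includes $i'$ and $t_{i'}$.
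  Suppose position $i$ has an integer \emph{request} $x$.
  For a positive integer $A$, the query $A(4nx,1)$ and the key $(t_{i'},\,i'-2nt_{i'}^2)$ have inner product
  \begin{equation*}
    A\bigl(i'-2n(t_{i'}-x)^2+2nx^2\bigr) .
  \end{equation*}
  These scores are distinct multiples of $A$.
  If some $i'\le i$ has tag $x$, the rightmost such position has the highest score.
  With $A=O(\log n)$ large enough, the head's output is within $1/8$ of the value vector with the highest score in every coordinate.
  So with $p=O(\log n)$, the map $\phi_\ell$ recovers that vector exactly under any rounding, and it can test whether the tag matches.
  In particular, using positions as tags, one head can fetch data from any specified position $i'\le i$.
  Positions beyond $n$ always offer a tag that is never requested.

  \medskip\noindent\emph{Searches.}
  Suppose a position $i\ge z$ knows $z\in[n]$ and $\sigma_z$.
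  Use one head for each integer $0\le c\le\log_2n$.
  In head $c$, position $i$ requests $(\sigma_z,\lfloor z/2^c\rfloor-1)$, and each input position $i'$ offers the tag $(\sigma_{i'},\lfloor i'/2^c\rfloor)$.
  Every match has $i'<z$ and $\sigma_{i'}=\sigma_z$.
  Conversely, every such $i'$ is a match when $c$ is the highest bit in which $i'$ and $z$ differ.
  So the rightmost match over all heads is $\pi(z)-1$, and there is no match exactly when $\pi(z)=0$.

  In a \emph{shifted search}, each input position $i'\ge2$ offers the tags of $i'-1$ instead, and position $1$ offers a tag that is never requested.
  This requires $i'$ to know $\sigma_{i'-1}$.
  The rightmost match is now $\pi(z)$ itself, so the same heads also fetch data from $\pi(z)$.

  \medskip\noindent\emph{Doubling.}
  Write $k=u2^{L-1}+k'$ with $0\le u<r$ and $0\le k'<2^{L-1}$.
  For $1\le\ell\le L$ and $0\le z\le n$, let $k_\ell:=k'\bmod2^{\ell-1}$ and
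  \begin{equation*}
    P_\ell(z) := \bigl(\pi^{2^{\ell-1}}(z),\ \sigma_{\pi^{k_\ell}(z)}\bigr) .
  \end{equation*}
  Then $P_1(z)=(\pi(z),\sigma_z)$, and $P_\ell(0)=(0,\bot)$ needs no lookup.
  With $z':=\pi^{2^{\ell-1}}(z)\le z$, the pair $P_{\ell+1}(z)$ is determined by $P_\ell(z)$ and $P_\ell(z')$.
  Its first coordinate is that of $P_\ell(z')$.
  Its second coordinate is that of $P_\ell(z)$ if $k_{\ell+1}=k_\ell$, and that of $P_\ell(z')$ otherwise.

  In layer $1$, each input position $z$ obtains $P_1(z)$ by a search, and it also fetches $\sigma_{z-1}$.
  In layer $\ell+1$, it fetches $P_\ell(z')$ and obtains $P_{\ell+1}(z)$.

  A generated position that holds the address token $z$ fetches $\sigma_z$ in layer $1$.
  In layer $2$, a shifted search gives it $\pi(z)$ and $P_1(\pi(z))$, and hence $P_2(z)$.
  From then on it makes the same lookups as position $z$, so it ends with $P_L(z)$.

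  Position $n$ ends with $P_L(n)$.
  Each of the first $u$ decoding steps emits the first coordinate of its pair as an address token.
  Step $u+1$ therefore computes $P_L(\pi^{u2^{L-1}}(n))$, and it emits the second coordinate, which is $\sigma_{\pi^k(n)}$.
  Any remaining steps repeat this token.
\end{proof}

The same tools show why Theorem~\ref{thm:lower} needs a large alphabet when $L=k=2$ and $r=1$.
After layer $1$, position $n$ knows $z=\pi(n)$ but not $\sigma_z$.
In layer $2$, it can fetch $\sigma_z$ and, in parallel, run one shifted search for each of the $|\Sigma|$ possible values of $\sigma_z$.
The search for the true value returns $\sigma_{\pi^2(n)}$.
Thus two layers of size $O(|\Sigma|\log^2n)$ solve $2$-hop, and a polynomial lower bound requires $|\Sigma|=n^{\Omega(1)}$.

\end{document}
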